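# From Generalization Back to Convergence: One-Point PL Stability Forces Global Optimality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lei, Wang and Yuan bound the generalization gap of a learning algorithm by replacing the Polyak–Łojasiewicz (PL) constant with a parameter measured at the algorithm's output. The PL condition makes every stationary point a global minimizer, and the new parameter is designed to avoid this restriction. We show that the restriction returns once the bound is required to be small for all data distributions. Consider any algorithm that finds an approximate stationary point without increasing the initial training loss. On shallow tanh or sigmoid networks of any fixed width, a bound of $o(1/\log n)$ forces its risk to converge to the global minimum. For a sharpened form of the bound, our quantitative statement is optimal, including its leading constant. For the squared loss with a sufficiently large label range, the fast rate $O(1/n)$ also forces the model class to be convex. Finally, even for one neuron, no polynomial-time algorithm of this kind achieves a polynomially decaying bound unless NP ⊆ BPP.**

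***Index Terms*—Learning theory, algorithmic stability, PL condition, global optimality, nonconvex learning**

## I. Introduction

A learning algorithm must fit its training set, and that fit must carry over to new data. Algorithmic stability addresses the second task by measuring the effect of replacing one training example [2]–[4]. For nonconvex losses, fast stability rates have usually relied on assumptions that also settle the first task. The main example is the PL condition [5], [6], under which there are no suboptimal stationary points.

Lei, Wang and Yuan [1] propose a way to separate the two tasks. Let $S$ and $S_1$ be datasets differing in one example. They test a PL-type inequality for the empirical risk on $S_1$ at the single point $A(S)$. They also replace the global minimum in that inequality by the value the algorithm itself attains on $S_1$. The resulting parameter $\beta_{S_1,A(S)}$ gives a generalization bound for essentially every algorithm, and no global minimizer appears in it.

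We ask the converse question: *which algorithms make this bound small?* The parameter compares only the algorithm's own outputs on nearly identical datasets, so one might expect it to say nothing about distant models. We find that, if the bound is small for all distributions, a stationary-point algorithm must optimize globally. Our results are as follows.

- We consider a quantity $\Gamma$ that is at most the worst case of the bound in [1]. We bound the excess risk by $\Gamma\log n+C(\Gamma+\delta+\zeta_n)$, where $\delta$ measures only stationarity and descent, and $\zeta_n$ is the sampling error. Spurious local minima are allowed.
- For an arbitrary architecture with the squared loss, we show that a small $\Gamma$ and a small absolute generalization gap turn success on noiseless labels into success on all labels. We also show that a consistent algorithm with $\Gamma=O(1/n)$ needs a convex model class.
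- We verify our hypotheses for the shallow networks of [1] with tanh or sigmoid activation, at every width. For these networks the term $\Gamma\log n$ is attained up to a factor $1+o(1)$, and the worst-case bound for gradient descent (GD) stays away from zero.
- We prove a computational barrier that already applies to one neuron.

Section II discusses earlier work and Section III fixes notation. Sections IV and V state the general results and their applications. Section VI contains all proofs, and Section VII concludes.

## II. Related Work

### A. Stability and Global Optimality

Charles and Papailiopoulos [5] and Lei and Ying [6] derive stability from the PL condition and convergence to a global minimizer. Gonen and Shalev-Shwartz [7] treat empirical risk minimization (ERM) for strict saddle problems. Yi, Wang and Ma [8] allow spurious local minima at the rate $\tilde O(n^{-1/2})$, and obtain $\tilde O(1/n)$ when there are none. The characterization of learnability in [3] requires stability and approximate ERM as two separate properties. The trade-offs in [9], [10] show that stability limits convergence speed or accuracy. To our knowledge, no earlier result derives global optimality from a replace-one stability condition in the presence of spurious local minima.

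### B. Sources of the Proof Ideas

Our differentiation formula is a form of the Margulis–Russo identity [11]. Integrating it parallels the envelope theorem [12] and the passage from local to global incentive constraints [13]. We also use the principle that a slowly varying quantity cannot cross a forbidden interval along a path of instances. This principle underlies overlap-gap arguments [14] and the continuous selection of critical values in symplectic topology [15]. Overlap-gap arguments use it to show that stable algorithms fail. Here it shows that an algorithm that succeeds on one instance must keep succeeding.

Nonunique nearest points were used to prove slow excess-risk rates for nonconvex classes in [16]. Our identifiability lemma adapts results of Sussmann [17] and Fukumizu [18] to inputs on a sphere.

## III. Background

Let $\mathcal W$ be a Euclidean space and $f:\mathcal W\times\mathcal Z\to[0,\infty)$ a bounded loss. For a distribution $\rho$ and a sample $S=(z_1,\dots,z_n)$ with $n\ge2$, put
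$$F_\rho(w)=\mathbb E_{z\sim\rho}f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad \hat F_S=\inf_wF_S(w).$$
Let $S_1$ be $S$ with $z_1$ replaced by $z_1'$. Under $\mathbb E_\rho$, all these examples are independent with law $\rho$. We write $s_+=\max\{s,0\}$.

An algorithm $A$ may be randomized. As in [1], it is *symmetric*: reordering $S$ does not change the law of $A(S)$. The outputs $A(S)$ and $A(S_1)$ may be coupled in any way that depends only on $(S,S_1)$, for instance by sharing a random seed. The generalization gap is
$$\operatorname{gap}(\rho)=\mathbb E_\rho[F_\rho(A(S))-F_S(A(S))].$$
A sequence of algorithms, indexed by $n$, is *consistent* if $\mathbb E_\rho F_\rho(A(S))\to\inf F_\rho$ for every $\rho$.

**Definition III.1** (One-point PL parameter [1])**.** The *retraining gain* and the one-point PL parameter are
$$D=F_{S_1}(A(S))-F_{S_1}(A(S_1)),\qquad \beta_{S_1,A(S)}=\frac{\|\nabla F_{S_1}(A(S))\|^2}{2D_+}.$$

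Theorem IV.3 of [1] states that $\operatorname{gap}(\rho)\le\epsilon_A(\rho)$, where
$$\epsilon_A(\rho)=\mathbb E_\rho\left[\frac{2\|\nabla f(A(S);z_1)\|^2+2\|\nabla f(A(S);z_1')\|^2+n^2\|\nabla F_S(A(S))\|^2}{n\,\beta_{S_1,A(S)}}\right].$$
We read the integrand as $0$ if $D\le0$, and as $+\infty$ if $D>0$ and $\beta_{S_1,A(S)}=0$. We work with the smaller quantities
$$\Gamma(\rho)=n\,\mathbb E_\rho[D_+],\qquad \Gamma=\sup_\rho\Gamma(\rho).$$

**Lemma III.2** (Implicit in [1])**.** *We have $\operatorname{gap}(\rho)=n\mathbb E_\rho[D]\le\Gamma(\rho)\le\epsilon_A(\rho)$.*

Thus every consequence of a small $\Gamma$ is also a consequence of a small $\sup_\rho\epsilon_A(\rho)$.

**Definition III.3** (Local error and sampling error)**.** For an initial point $w_0$, let
$$\delta=\sup_\rho\mathbb E_\rho\Big[\|\nabla F_S(A(S))\|+\big(F_S(A(S))-F_S(w_0)\big)_+\Big],$$
$$\zeta_n=\sup_\rho\mathbb E_\rho\Big[\sup_w|F_S(w)-F_\rho(w)|+\sup_w\|\nabla F_S(w)-\nabla F_\rho(w)\|\Big].$$

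A small $\delta$ is easy to achieve. If $f\le M$ and $f$ is $M$-smooth, run $T$ steps of GD with step size $1/M$ and return the iterate with the smallest gradient. Then $\delta\le M\sqrt{2/T}$, regardless of local minima.

## IV. Main Results

### A. A Small Bound Forces Global Optimality

**Assumption IV.1.** For some $M\ge1$ we have $0\le f\le M$, and every $f(\cdot;z)$ is $C^3$ with its first three derivatives bounded by $M$ in operator norm. The loss is invariant under a finite, possibly trivial, group $\mathcal G$ of orthogonal maps of $\mathcal W$.

**Definition IV.2** (Reachability)**.** Let $0<\lambda\le1\le K$. A model $u$ is *$(\lambda,K)$-reachable from $w_0$* if there are models $u_t$ and distributions $\nu_t$, $t\in[0,1]$, with $u_0=w_0$ and $u_1=u$, that satisfy two conditions.

1. For all $t$ and $w$,
$$F_{\nu_t}(w)-F_{\nu_t}(u_t)\ge\lambda\min\{1,\operatorname{dist}(w,\mathcal Gu_t)^2\}.\tag{IV.1}$$
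2. The law $\nu_t$ has a positive density $q_t$ with respect to $\nu_0$. This density is $C^1$ in $t$, with $|\partial_t\log q_t|\le K$.

One should think of $\nu_t$ as data labeled by the teacher $u_t$. Eq. (IV.1) says that these data identify the teacher up to symmetry. Because of the truncation at $1$, even $F_{\nu_t}$ may have many spurious local minima.

**Theorem IV.3.** *Let Assumption IV.1 hold, let $u$ be $(\lambda,K)$-reachable from $w_0$, and let $n\ge64(M/\lambda)^3$. For every symmetric algorithm and every distribution $\rho$,*
$$\mathbb E_\rho[F_\rho(A(S))]-F_\rho(u)\le\Gamma\log n+cK(M/\lambda)^9\,(\Gamma+\delta+\zeta_n),\tag{IV.2}$$
*where $c$ is a universal constant. The optimization error $\mathbb E_\rho[F_S(A(S))-F_S(u)]$ satisfies the same bound. If $\rho\ge\kappa\nu_1$ as measures for some $\kappa\in(0,1/2]$, then $\log n$ can be replaced by $\log(1/\kappa)$.*

**Remark IV.4** (Comparison with PL analyses)**.** In [1], [5], [6], an excess-risk bound needs a separate proof of global convergence. Theorem IV.3 shows that the stability bound of [1], if uniformly small, already controls the optimization error. A small generalization gap has no such consequence, since every algorithm satisfies $|\operatorname{gap}(\rho)|\le\zeta_n$. By Lemma III.2, the difference lies entirely in replacing $D$ by $D_+$, which is built into the definition of $\beta_{S_1,A(S)}$.

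**Remark IV.5** (Scope)**.** The proof uses $\Gamma$, $\delta$ and $\zeta_n$ only on mixtures of $\rho$ with the laws $\nu_t$. Some uniformity over distributions is necessary. An algorithm that minimizes $F_S$ over a small ball around a strict local minimizer of $F_\rho$ has $D\ge0$, so $\Gamma(\rho)=\operatorname{gap}(\rho)$. It is also nearly stationary under that particular $\rho$. Our results therefore do not conflict with a small bound on a particular dataset, as in the experiments of [1].

### B. Arbitrary Architectures

In the rest of this section, $f(w;(x,y))=\frac12(h_w(x)-y)^2$, the predictions are bounded, and the labels range over $[-B,B]$. We need neither differentiability nor reachability. Put
$$\bar\Gamma=\sup_\rho n\mathbb E_\rho|D|\le2\Gamma+\sup_\rho|\operatorname{gap}(\rho)|.$$

**Theorem IV.6.** *Fix $\rho$ and a model $u$ with $|h_u|\le B$. Let $\nu$ be the law of $(x,h_u(x))$ under $\rho$, and let $\eta=\mathbb E_\nu[F_S(A(S))]$. Then*
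$$\sqrt{\mathbb E_\rho[F_\rho(A(S))]}\le\sqrt{F_\rho(u)}+\sqrt{\eta+(9+2\log n)\bar\Gamma}.$$

**Remark IV.7.** The reduction from agnostic to realizable learning in [19] builds a new learner by enumerating labelings. In Theorem IV.6, the unchanged algorithm is already an agnostic learner.

### C. A Fast Rate Forces Convexity

**Theorem IV.8.** *Let $x_1,\dots,x_k$ be distinct inputs, and let $\mathcal H\subset\mathbb R^k$ be the closure of $\{(h_w(x_1),\dots,h_w(x_k)):w\in\mathcal W\}$. If $\mathcal H$ is not convex, there is $B_0$ such that, for $B\ge B_0$, every consistent sequence of symmetric algorithms has $n\Gamma\to\infty$.*

Theorem IV.3 supplies consistency when reachable models are dense and $\Gamma\log n+\delta+\zeta_n\to0$. In that setting, a distribution-free $O(1/n)$ bound requires both global optimality and convexity in function space.

## V. Applications

### A. Shallow Neural Networks

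We take the model of [1, Sec. V-B] with the tanh activation:
$$h_w(x)=\sum_{k=1}^mv_k\tanh\langle w^{(k)},x\rangle,\qquad |v_k|=1/\sqrt m,\qquad w\in\mathbb R^{m\times d}.$$
The inputs are unit vectors, $d\ge2$, the labels range over $[-B,B]$ with $B\ge2\sqrt m$, and the loss is the squared loss. The sigmoid equals $(1+\tanh(t/2))/2$, so the results transfer to it after rescaling the weights and changing the labels affinely.

Call $w$ *nondegenerate* if its rows are nonzero and pairwise distinct up to sign. A Gaussian initialization is nondegenerate almost surely.

**Theorem V.1.** *Fix $m$, $d$ and a nondegenerate $w_0$.*

*(a) For every nondegenerate $u$ there is $C=C(m,d,B,w_0,u)$ such that, for all $n$, $A$ and $\rho$,*
$$\mathbb E_\rho[F_\rho(A(S))]-F_\rho(u)\le\Gamma\log n+C(\Gamma+\delta+n^{-1/2}).$$

*(b) Every sequence of algorithms with $\delta\to0$ and $\Gamma=o(1/\log n)$ is consistent.*

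*For all sufficiently large fixed $B$, the following also hold.*

*(c) Every sequence of algorithms with $\delta\to0$ has $n\Gamma\to\infty$.*

*(d) Let $A$ be GD from $w_0$, with step size at most the reciprocal of a smoothness constant of $F_S$ and any symmetric stopping rule for which $\delta\to0$. Then $\liminf_n\Gamma>0$, and hence $\liminf_n\sup_\rho\epsilon_A(\rho)>0$.*

The hypotheses of (b) can be met. As we show below, ERM to accuracy $n^{-2}$ has $\Gamma+\delta=O(n^{-1/2})$. The next theorem shows that neither the leading term in (a) nor the threshold in (b) can be improved.

**Theorem V.2.** *In the same setting, there are $J>0$, a distribution $\rho$ and a nondegenerate $u$ with the following property. Suppose $\sqrt n\,\gamma_n\to\infty$ and $\gamma_n\le J/(2\log n)$. Then there are symmetric algorithms with*
$$\delta=O(1/n),\qquad\Gamma\le(1+o(1))\gamma_n,\qquad \mathbb E_\rho[F_\rho(A(S))]-F_\rho(u)\ge(1-o(1))\gamma_n\log n.$$

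**Remark V.3.** Theorem V.2 concerns $\Gamma$ and approximate stationary points. We do not claim the same sharpness for the larger quantity $\epsilon_A$. Our width is fixed as $n$ grows, whereas the width condition in [1, Theorem V.5] itself guarantees global convergence.

### B. A Computational Barrier

Consider one neuron $h_w(x)=\tanh\langle w,x\rangle$, with $\|x\|\le1$, $|y|\le2$ and $w_0=0$. Here the suprema defining $\Gamma$ and $\delta$ need only range over finitely supported distributions on rational examples.

**Theorem V.4.** *Suppose a symmetric randomized polynomial-time algorithm satisfies $\Gamma+\delta\le\operatorname{poly}(d)\,n^{-b}$ for some constant $b>0$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

For this model, every algorithm has a gap of at most $\operatorname{poly}(d)/\sqrt n$, and GD makes $\delta$ small efficiently. The difficulty lies in making the one-point PL bound small as well.

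## VI. Proofs

### A. Two Lemmas on Paths of Distributions

*Proof of Lemma III.2.* Symmetry gives $\mathbb E f(A(S);z_1)=\mathbb EF_S(A(S))$, so
$$\mathbb EF_{S_1}(A(S))=\mathbb EF_S(A(S))+\operatorname{gap}(\rho)/n.\tag{VI.1}$$
Since $S_1$ and $S$ have the same law, $n\mathbb ED=\operatorname{gap}(\rho)$. The inequality $\Gamma(\rho)\le\epsilon_A(\rho)$ follows from Definition III.1 and
$$\|\nabla F_{S_1}(w)\|^2\le2\|\nabla F_S(w)\|^2+\frac4{n^2}\big(\|\nabla f(w;z_1)\|^2+\|\nabla f(w;z_1')\|^2\big).\qquad\square$$

**Lemma VI.1.** *Let $\Psi(S)$ be a bounded function of $(S,A(S))$ that is invariant under reordering $S$. Suppose the densities of $\rho_t$ with respect to a fixed finite measure are $C^1$ in $t$, and are bounded together with their $t$-derivatives. Then*
$$\frac d{dt}\mathbb E_{\rho_t}\Psi(S)=n\int\mathbb E_{\rho_t}[\Psi(S_1)\mid z_1'=z]\,\dot\rho_t(dz).$$

*Proof.* Average over the randomness of $A$ and differentiate the product density. The resulting $n$ terms are equal by symmetry. □

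For $\rho_p=(1-p)\nu+p\rho$, write $\mathbb E_{p,\nu}$ for expectation when $S\sim\rho_p^n$ and, independently, $z_1'\sim\nu$. Define $\mathbb E_{p,\rho}$ similarly. Lemma VI.1 becomes
$$\frac d{dp}\mathbb E_{\rho_p}\Psi(S)=n(\mathbb E_{p,\rho}-\mathbb E_{p,\nu})\Psi(S_1)=\frac np\,\mathbb E_{p,\nu}[\Psi(S)-\Psi(S_1)].\tag{VI.2}$$
The second equality uses $\mathbb E_{\rho_p}\Psi(S)=p\,\mathbb E_{p,\rho}\Psi(S_1)+(1-p)\mathbb E_{p,\nu}\Psi(S_1)$.

The next lemma passes from a small fraction of arbitrary data to entirely arbitrary data.

**Lemma VI.2.** *Suppose $u$ minimizes $F_\nu$, and let $e(p)=\mathbb E_{\rho_p}[F_S(A(S))-F_S(u)]$. For $0<p_0\le1/2\le p\le1$,*
$$\frac{e(p)}p\le\frac{e(p_0)+10\Gamma}{p_0}+\Gamma\log\min\Big\{n,\frac1{1-p}\Big\}.$$

*Proof.* Put $\Psi(S)=F_S(A(S))-F_S(u)$ and $\ell(w;z)=f(w;z)-f(u;z)$. Then
$$\Psi(S)-\Psi(S_1)=D+\frac1n\big(\ell(A(S);z_1)-\ell(A(S);z_1')\big).$$
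Under $\mathbb E_{p,\nu}$, the first $\ell$-term has mean $e(p)$. The second has nonnegative mean because $u$ minimizes $F_\nu$. With $g(p)=n\mathbb E_{p,\nu}D_+$, Eq. (VI.2) gives $pe'\le e+g$, that is,
$$(e/p)'\le g/p^2.$$

Since $\rho_p\ge(1-p)\nu$, we have $g(p)\le\Gamma/(1-p)$. For $p\ge p_1:=1-1/n$, we also have $\rho_p\le\rho_{p_1}/p_1$, and $p_1^{-n}\le4$. Hence
$$g(p)\le4g(p_1)\le4n\Gamma\qquad(p\ge p_1).\tag{VI.3}$$

Now integrate, using $\frac1{p^2(1-p)}=\frac1{p^2}+\frac1p+\frac1{1-p}$. The range below $p_1$ contributes at most $2\Gamma/p_0+\Gamma\log\min\{n,1/(1-p)\}$. The range above $p_1$ contributes at most $16\Gamma\le8\Gamma/p_0$. □

### B. Proofs of the Main Results

*Proof of Theorem IV.3.* We move the teacher from $w_0$ to $u$ with a small fraction of $\rho$ mixed in, and then apply Lemma VI.2. Set
$$r=\frac\lambda{2M},\qquad a=\frac{\lambda r^2}8,\qquad p_0=\frac{2a}M\le\frac1{16},\qquad\theta=\delta+2\zeta_n.$$
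Let $\sigma_t=(1-p_0)\nu_t+p_0\rho$, $R_t=F_{\sigma_t}$ and $\Delta(S)=F_S(A(S))-\hat F_S$.

*Step 1: a forbidden interval for $\Delta$.* Eq. (IV.1) gives $\nabla^2F_{\nu_t}(u_t)\succeq2\lambda I$. On the closed ball of radius $r$ about $u_t$, it follows that
$$\nabla^2R_t\succeq\big(\tfrac32(1-p_0)\lambda-p_0M\big)I\succeq0.$$
If $\operatorname{dist}(w,\mathcal Gu_t)>r$, then
$$R_t(w)-R_t(u_t)\ge(1-p_0)\lambda r^2-p_0M\ge4a.$$
By invariance, each ball of radius $r$ about a point of $\mathcal Gu_t$ therefore contains a global minimizer of $R_t$. On these balls, convexity and $2r\le1$ give $R_t(w)-\min R_t\le\|\nabla R_t(w)\|$.

Define
$$X=\|\nabla F_S(A(S))\|+2\sup_w|F_S(w)-R_t(w)|+\sup_w\|\nabla F_S(w)-\nabla R_t(w)\|.$$
According to whether $A(S)$ lies in one of the balls,
$$\Delta(S)\le X\qquad\text{or}\qquad\Delta(S)\ge F_S(A(S))-F_S(u_t)\ge4a-X.\tag{VI.4}$$
Since $\mathbb E_{\sigma_t}X\le\theta$, Markov's inequality yields
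$$\mathbb P_{\sigma_t}(a<\Delta(S)<3a)\le\mathbb P_{\sigma_t}(X>a)\le\theta/a.\tag{VI.5}$$

*Step 2: little probability crosses the interval.* Let $\psi(s)=\min\{1,(s/a-2)_+\}$, $\Psi(S)=\psi(\Delta(S))$ and $Q(t)=\mathbb E_{\sigma_t}\Psi(S)$. At $t=0$, Eq. (VI.4) shows that $\Psi(S)>0$ implies
$$X+\big(F_S(A(S))-F_S(w_0)\big)_+\ge2a.$$
Thus $Q(0)\le\theta/(2a)$.

Because $|F_S-F_{S_1}|\le M/n$, we have $\Delta(S)\le\Delta(S_1)+D+2M/n$. The assumption on $n$ says that $2M/n\le a$. The function $\psi$ is nondecreasing, $1/a$-Lipschitz, and constant on each side of $[2a,3a]$. Therefore
$$\Psi(S)-\Psi(S_1)\le\frac{D_+}a+\frac{2M}{an}\mathbf 1\{a<\Delta(S_1)<3a\}.\tag{VI.6}$$

Write $\dot\sigma_t=s_t\sigma_t$, where $|s_t|\le K$ and $s_t$ has mean zero. Both $\Psi(S)-\Psi(S_1)$ and $\Psi(S)s_t(z_1')$ have mean zero. Lemma VI.1 thus gives
$$Q'(t)=n\,\mathbb E_{\sigma_t}\big[(\Psi(S)-\Psi(S_1))(K-s_t(z_1'))\big].$$
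The last factor lies in $[0,2K]$. By Eqs. (VI.5) and (VI.6),
$$Q(1)\le\frac\theta{2a}+2K\Big(\frac\Gamma a+\frac{2M\theta}{a^2}\Big).$$
Eq. (VI.4) and $\Delta\le M$ also give $\Delta\le X+M\mathbf 1\{X>a\}+M\Psi$. Hence
$$\mathbb E_{\sigma_1}\Delta(S)\le7K(M/a)^2(\Gamma+\theta).\tag{VI.7}$$

*Step 3: removing the teacher's data.* Apply Lemma VI.2 with $\nu=\nu_1$ and $p=1$. Here $\rho_{p_0}=\sigma_1$, so $e(p_0)$ is bounded by Eq. (VI.7). We obtain
$$\mathbb E_\rho[F_S(A(S))-F_S(u)]\le\Gamma\log n+9K(M/a)^3(\Gamma+\theta).$$
Since $M/a=32(M/\lambda)^3$, this is the claimed bound on the optimization error. Adding $\operatorname{gap}(\rho)\le\Gamma$ proves Eq. (IV.2).

If $\rho\ge\kappa\nu_1$, write $\rho=\kappa\nu_1+(1-\kappa)\rho'$. Run the same argument for $\rho'$, taking $p=1-\kappa$ in Step 3. □

*Proof of Theorem IV.6.* Let $\rho_p=(1-p)\nu+p\rho$, $\xi=y-h_u(x)$ and $L=F_\rho(u)=\frac12\|\xi\|^2$, with norms in $L^2(\rho)$. Expanding the square gives
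$$F_{\rho_p}(w)=\tfrac12\|h_w-h_u-p\xi\|^2+p(1-p)L.$$
Define
$$U(p)=\tfrac12\mathbb E_{\rho_p}\|h_{A(S)}-h_u-p\xi\|^2,\qquad V(p)=\mathbb E_{\rho_p}F_S(A(S))-p(1-p)L.$$
Then $V(0)=\eta$ and $U-V=\operatorname{gap}(\rho_p)\le\bar\Gamma$.

Substitute $F_{S_1}(A(S_1))=F_{S_1}(A(S))-D$ into the first equality of Eq. (VI.2). This gives
$$\begin{aligned}V'(p)&=-\mathbb E_{\rho_p}\langle h_{A(S)}-h_u-p\xi,\xi\rangle-n(\mathbb E_{p,\rho}-\mathbb E_{p,\nu})D\\&\le2\sqrt{LU(p)}+n\mathbb E_{p,\rho}|D|+n\mathbb E_{p,\nu}|D|.\end{aligned}$$
The argument for Eq. (VI.3), applied to $|D|$, bounds the integral of the last term over $[0,1]$ by $(4+\log n)\bar\Gamma$. Exchanging $\rho$ and $\nu$ gives the same bound for the preceding term. With $\alpha=\eta+(9+2\log n)\bar\Gamma$, we obtain
$$U(p)\le W(p):=\alpha+2\int_0^p\sqrt{LU(s)}\,ds.$$
Thus $W'\le2\sqrt{LW}$, which implies $\sqrt{W(1)}\le\sqrt\alpha+\sqrt L$. Finally, $U(1)=\mathbb E_\rho F_\rho(A(S))$. □

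*Proof of Theorem IV.8.* Motzkin's theorem states that a closed subset of $\mathbb R^k$ is convex if every point has a unique nearest point in it [20, Sec. 1.2]. Hence some $g\in\mathbb R^k$ has two nearest points $h^+,h^-\in\mathcal H$. After relabeling, $b:=h_1^+-h_1^->0$. Set $B_0=2\|g\|_\infty+2$.

For $|s|\le1$, let $\rho_s$ have $x$ uniform on $\{x_1,\dots,x_k\}$ and labels in $\{\pm B\}$, with vector of conditional means $g+se_1$. Each of its $2k$ atoms has mass at least $1/(4k)$. Viewed as a function of the prediction vector,
$$F_{\rho_s}(h)=F_{\rho_0}(h)-sh_1/k,$$
and both $h^\pm$ minimize $F_{\rho_0}$ over $\mathcal H$.

Let $H(s)=\mathbb E_{\rho_s}h_{A(S)}(x_1)$ and fix $s\in(0,1]$. The excess risk under $\rho_s$ is at least $s(h_1^+-H(s))/k$. Under $\rho_{-s}$ it is at least $s(H(-s)-h_1^-)/k$. Consistency therefore gives
$$H(s)-H(-s)\ge b-o(1).\tag{VI.8}$$

Let $S^\pm$ be $S$ with first example $(x_1,\pm B)$, and put $I=\mathbb E[h_{A(S^+)}(x_1)-h_{A(S^-)}(x_1)]$. Lemma VI.1 gives $H'=nI/(2kB)$. Since $F_{S^-}(w)-F_{S^+}(w)=2Bh_w(x_1)/n$, the number $2BI/n$ is the sum of the conditional means of $D$ given $(S,S_1)=(S^+,S^-)$ and given $(S,S_1)=(S^-,S^+)$. These two events are disjoint, and each has probability at least $1/(16k^2)$. Thus $2BI\le16k^2\Gamma$, and $H'\le4kn\Gamma/B^2$ on $[-1,1]$.

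Eq. (VI.8) now gives $\liminf_n n\Gamma\ge bB^2/(8ks)$. Let $s\to0$. □

### C. Proofs for Neural Networks

Since tanh is odd, we may absorb the signs of the $v_k$ into the rows and assume $v_k=1/\sqrt m$. Assumption IV.1 then holds with $\mathcal G$ the group of row permutations. Let $\mu$ be the uniform law on the unit sphere.

**Lemma VI.3.** *For inputs in the unit ball, $\zeta_n\le\operatorname{poly}(m,d,B)/\sqrt n$.*

*Proof.* We have $\tanh t=\mathbb E\operatorname{sign}(t-\tau)$, where $\tau$ has distribution function $(1+\tanh t)/2$. The loss and each coordinate of its gradient are polynomials of degree at most three in the neurons, with bounded coefficients depending only on $z$. Each monomial is therefore an average of products of at most three halfspace signs, multiplied by a fixed bounded function.

These products form a class of VC dimension $O(d)$, whose Rademacher complexity is $O(\sqrt{d/n})$ [21, Sec. 8.3]. Apply symmetrization and contraction, and sum over monomials and coordinates. □

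**Lemma VI.4.** *Let $a_1,\dots,a_l\in\mathbb R^d$, $d\ge2$, be nonzero and distinct up to sign. If $\sum_jc_j\tanh\langle a_j,x\rangle$ vanishes on the unit sphere, then all $c_j=0$. If $\sum_j\langle b_j,x\rangle\operatorname{sech}^2\langle a_j,x\rangle$ vanishes there, then all $b_j=0$.*

*Proof.* Otherwise, discard the terms with zero coefficient and let $a_1$ be a longest remaining vector. Put $e=a_1/\|a_1\|$. Choose a unit vector $e'\perp e$ that is not orthogonal to any of the vectors $a_j,b_j$ lying outside $\mathbb Re$.

Along $x(\vartheta)=e\sin\vartheta+e'\cos\vartheta$, the identity extends meromorphically to complex $\vartheta$. Consider $\vartheta=is$ with $\|a_1\|\sinh s=\pi/2$. There $\langle a_1,x\rangle=i\pi/2$, which is a pole of both $\tanh$ and $\operatorname{sech}^2$. In the second identity, the coefficient
$$\langle b_1,x\rangle=i\langle b_1,e\rangle\sinh s+\langle b_1,e'\rangle\cosh s$$
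is nonzero. So in either identity the first term has a pole.

For $j\ne1$, the number $\langle a_j,x\rangle$ has modulus less than $\pi/2$ if $a_j\in\mathbb Re$, and has nonzero real part otherwise. No other term has a pole there, which is a contradiction. □

**Lemma VI.5.** *Every nondegenerate $u$ is reachable from every nondegenerate $w_0$, for some $\lambda$ and $K$.*

*Proof.* The degenerate points form a finite union of subspaces of codimension $d\ge2$. Hence a smooth path $u_t$ of nondegenerate points joins $w_0$ to $u$. Define $\nu_t$ by
$$x\sim\mu,\qquad\mathbb P(y=\pm B\mid x)=\tfrac12\big(1\pm h_{u_t}(x)/B\big).\tag{VI.9}$$
These probabilities lie in $[1/4,3/4]$ and have bounded $t$-derivatives, which gives $K$. Moreover,
$$F_{\nu_t}(w)-F_{\nu_t}(u_t)=\tfrac12\|h_w-h_{u_t}\|_{L^2(\mu)}^2.$$

Suppose Eq. (IV.1) fails for every $\lambda>0$. Then there are $t_l$ and $w_l\notin\mathcal Gu_{t_l}$ with
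$$\frac{\|h_{w_l}-h_{u_{t_l}}\|_{L^2(\mu)}}{\min\{1,\operatorname{dist}(w_l,\mathcal Gu_{t_l})\}}\to0.\tag{VI.10}$$
Pass to a subsequence on which $t_l\to t$ and each row of $w_l$ either converges or diverges with a limiting direction. Let $w^{(k)}$, $k\in I$, be the finite limits. The other neurons converge almost everywhere to signs of linear functions. Consequently,
$$\sum_{k=1}^m\tanh\langle u_t^{(k)},x\rangle-\sum_{k\in I}\tanh\langle w^{(k)},x\rangle$$
is integer-valued almost everywhere. It is continuous and odd on a connected sphere, so it is zero. By Lemma VI.4, all $m$ rows of $u_t$ occur among the $w^{(k)}$. After a row permutation, $w_l\to u_t$.

On a further subsequence, $(w_l-u_{t_l})/\|w_l-u_{t_l}\|$ converges to a unit vector $b$. Taylor's formula and Eq. (VI.10) give $\langle\nabla_wh_{u_t}(x),b\rangle=0$ on the sphere. This contradicts the second part of Lemma VI.4. □

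*Proof of Theorem V.1.* Part (a) follows from Theorem IV.3 and Lemmas VI.3 and VI.5, after enlarging $C$ to cover small $n$. Part (b) follows because nondegenerate points are dense and $F_\rho$ is continuous.

For (c), take $k>md$ distinct inputs on an open half of a great circle. In a limit of prediction vectors of one neuron, some coordinates equal $\pm1$. The others equal $\tanh\langle a,x_i\rangle$ for a common $a\in\mathbb R^d$, since the range of a linear map is closed. Thus $\mathcal H$ lies in finitely many smooth images of $\mathbb R^{md}$ and has measure zero.

On the other hand, $\mathcal H$ is symmetric and contains the vectors $\sqrt m\,(1,\dots,1,-1,\dots,-1)$, with the inputs in angular order. These vectors span $\mathbb R^k$, so $\mathcal H$ is not convex. If $n\Gamma$ were bounded on a subsequence, (b) would give consistency along it, contradicting Theorem IV.8.

For (d), let $V\subset L^2(\mu)$ be the finite-dimensional span of the first and second $w$-derivatives of $h_w$ at $w_0$. By Lemma VI.4, the networks span an infinite-dimensional space. By density, some nondegenerate $u$ has $h_u-h_{w_0}\notin V$. Let $\varphi\ne0$ be the component of $h_u-h_{w_0}$ orthogonal to $V$.

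Let $\rho'$ have $x\sim\mu$ and $y=h_{w_0}(x)+\Lambda\varphi(x)$. Choose $\Lambda$ so large that
$$F_{\rho'}(u)-F_{\rho'}(w_0)=\tfrac12\|h_u-h_{w_0}\|^2-\Lambda\|\varphi\|^2<0,$$
and take $B$ large enough to contain these labels. At $w_0$, the gradient of $F_{\rho'}$ vanishes. Its Hessian is the Gram matrix of the first derivatives of $h_w$, which is positive definite by Lemma VI.4.

For small $\kappa>0$, the mixture $\rho=(1-\kappa)\rho'+\kappa\nu_1$ therefore admits a ball $O$ about $w_0$ and $b>0$ such that
$$F_\rho\ge F_\rho(w_0)+b\ \text{ on }\partial O,\qquad F_\rho\ge F_\rho(u)+b\ \text{ on }O.$$
Along every segment joining consecutive GD iterates, $F_S\le F_S(w_0)$. So GD stays in $O$ whenever $\sup|F_S-F_\rho|<b/2$, an event whose probability tends to one. The last assertion of Theorem IV.3 then gives $b-o(1)\le C\Gamma$, with $C$ independent of $n$. □

*Proof of Theorem V.2.* We construct an algorithm that moves from a poor model to ERM as the number of examples different from a fixed $z_0$ grows.

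*Construction.* Let $z_0=(e_1,y_0)$ with $\frac12(h_{w_0}(e_1)+\sqrt m)<y_0<\sqrt m$. Then
$$J:=\tfrac12(\sqrt m-y_0)^2<f(w_0;z_0).$$
Let $\rho$ be the point mass at $z_0$. The rows $u^{(k)}=\operatorname{artanh}(y_0/\sqrt m)\,e_1+ke_2$ define a nondegenerate $u$ with $F_\rho(u)=0$.

Let $\bar w$ have all rows equal to $R(e_1+\omega/2)$, where $\omega$ is uniform on the unit ball. For every unit vector $x$, the density of $\langle\bar w^{(1)},x\rangle$ is at most $C_d/R$. Also $\langle\bar w^{(1)},e_1\rangle\ge R/2$. We can therefore choose $R=R_n$ so that
$$\sup_z\mathbb E\|\nabla f(\bar w;z)\|\le1/n,\qquad J-1/n\le f(\bar w;z_0)\le J.$$

Let $\hat A(S)$ be the first point of a fixed dense sequence with $F_S\le\hat F_S+n^{-2}$. Let $k(S)$ count the examples different from $z_0$, and set
$$N=\lfloor n/\log n\rfloor,\qquad q(k)=\frac{\gamma_n}J\sum_{k<j\le N}\frac1j.$$
For $n\ge3$ we have $q(0)\le1$. Draw $U$ uniformly from $(0,1)$. The algorithm returns $\bar w$ if $U\le q(k(S))$, and $\hat A(S)$ otherwise. The seed $(U,\omega)$ is shared between $S$ and $S_1$.

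*Risk and local error.* Under $\rho$, the excess risk is at least $q(0)(J-1/n)=(1-o(1))\gamma_n\log n$. Smoothness gives $\|\nabla F_S(\hat A(S))\|\le\sqrt{2M}/n$. Whenever $k(S)\le N$, we have $F_S(\bar w)\le J+MN/n$, and this is below $F_S(w_0)$ for large $n$. Hence $\delta=O(1/n)$.

*Retraining gain.* Fix any distribution and put $p=\mathbb P(z\ne z_0)$. If both runs select $\bar w$, then $D=0$.

If the run on $S$ selects $\hat A$, then $D_+\le F_{S_1}(\hat A(S))-\hat F_{S_1}$. By Eq. (VI.1), this nonnegative variable has mean at most $\zeta_n/n+n^{-2}$. This also proves the claim about ERM made after Theorem V.1.

In the remaining case, $z_1=z_0\ne z_1'$ and $k(S_1)\le N$, so $D\le J+MN/n$. For $p>0$ and $k\sim\operatorname{Bin}(n-1,p)$, we have $\mathbb E[1/(k+1)]\le1/(np)$. This case therefore has probability at most
$$p\,\frac{\gamma_n}J\,\mathbb E\frac1{k+1}\le\frac{\gamma_n}{Jn}.$$
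Combining the three cases gives
$$\Gamma\le\gamma_n\Big(1+\frac M{J\log n}\Big)+\zeta_n+\frac1n=(1+o(1))\gamma_n.\qquad\square$$

*Proof of Theorem V.4.* We use the following result of Feldman, Guruswami, Raghavendra and Wu [22]. For every constant $\varepsilon>0$, given labeled Boolean examples of which some conjunction classifies a $1-\varepsilon$ fraction correctly, it is NP-hard to find a halfspace that classifies a $1/2+\varepsilon$ fraction correctly.

Take $\varepsilon=1/20$ and such examples $(a,y)\in\{0,1\}^{d-1}\times\{\pm1\}$. Let $\rho$ be uniform on the pairs $(x,y)$ with $x=(a,1)/d$. Choose $u$ so that
$$\langle u,x\rangle=3\big(1-2\cdot\#\{\text{literals of the conjunction violated by }a\}\big).$$
Then $\|u\|_\infty\le R:=6d^2$ and $F_\rho(u)\le2\varepsilon+\frac12(1-\tanh3)^2<0.11$.

Let $u_t=tu$. Define $\nu_t$ by Eq. (VI.9) with $B=2$, but with $x$ uniform on $\{e_1/R,\dots,e_d/R\}$. For $|s'|\le1$,
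$$|\tanh s-\tanh s'|\ge\operatorname{sech}^2(2)\min\{1,|s-s'|\}.$$
Thus $u$ is reachable from $0$ with $\lambda=\operatorname{sech}^4(2)/(2dR^2)$ and $K=1$. Here $M$ is an absolute constant, and all the distributions involved are supported on a finite set of rational examples.

By Theorem IV.3 and Lemma VI.3, some $n=\operatorname{poly}(d)$ gives $\mathbb E_\rho F_\rho(A(S))\le1/8$. Draw $S$ from $\rho^n$ and compute $w=A(S)$. With probability at least $1/2$ we have $F_\rho(w)\le1/4$, and hence $\mathbb E_\rho[y\tanh\langle w,x\rangle]\ge1/4$.

Since $\tanh t=\mathbb E\operatorname{sign}(t-\tau)$, some halfspace $\operatorname{sign}(\langle w,x\rangle-\tau)$ then classifies at least $5/8$ of the examples correctly. Sorting finds its threshold in polynomial time. Since $5/8>1/2+\varepsilon$, this gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## VII. Conclusion

The one-point PL parameter is defined without global minimizers, but the bound it produces still detects them. Along a path of data distributions, a stationary-point algorithm can stop being globally optimal only if its training loss jumps, and the bound records these jumps. For shallow networks, a uniform bound of $o(1/\log n)$ therefore implies consistency, while a uniform bound of $O(1/n)$ is impossible once the label range is large.

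We leave two questions open. The best rate of $\Gamma$ for shallow networks with $\delta\to0$ is $\omega(1/n)$ and $O(n^{-1/2})$, and we have not determined it. We have also verified reachability only for one hidden layer. For deeper networks, Theorem IV.6 still needs success on noiseless labels as a hypothesis.

## References

[1] Y. Lei, Z. Wang, and X. Yuan, "From convergence to generalization: Stability of stationary-point learning algorithms," manuscript.

[2] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[3] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *J. Mach. Learn. Res.*, vol. 11, 2010.

[4] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," in *ICML*, 2016.

[5] Z. Charles and D. Papailiopoulos, "Stability and generalization of learning algorithms that converge to global optima," in *ICML*, 2018.

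[6] Y. Lei and Y. Ying, "Sharper generalization bounds for learning with gradient-dominated objective functions," in *ICLR*, 2021.

[7] A. Gonen and S. Shalev-Shwartz, "Fast rates for empirical risk minimization of strict saddle problems," in *COLT*, 2017.

[8] M. Yi, R. Wang, and Z.-M. Ma, "Characterization of excess risk for locally strongly convex population risk," in *NeurIPS*, 2022.

[9] Y. Chen, C. Jin, and B. Yu, "Stability and convergence trade-off of iterative optimization algorithms," arXiv:1804.01619, 2018.

[10] A. Chakraborty, Y. Luo, and R. F. Barber, "Stability and accuracy trade-offs in statistical estimation," arXiv:2601.11701, 2026.

[11] L. Russo, "On the critical percolation probabilities," *Z. Wahrsch. Verw. Gebiete*, vol. 56, 1981.

[12] P. Milgrom and I. Segal, "Envelope theorems for arbitrary choice sets," *Econometrica*, vol. 70, 2002.

[13] G. Carroll, "When are local incentive constraints sufficient?" *Econometrica*, vol. 80, 2012.

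[14] D. Gamarnik, "The overlap gap property: A topological barrier to optimizing over random structures," *Proc. Natl. Acad. Sci. USA*, vol. 118, 2021.

[15] C. Viterbo, "Symplectic topology as the geometry of generating functions," *Math. Ann.*, vol. 292, 1992.

[16] W. S. Lee, P. L. Bartlett, and R. C. Williamson, "The importance of convexity in learning with squared loss," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[17] H. J. Sussmann, "Uniqueness of the weights for minimal feedforward nets with a given input-output map," *Neural Networks*, vol. 5, 1992.

[18] K. Fukumizu, "A regularity condition of the information matrix of a multilayer perceptron network," *Neural Networks*, vol. 9, 1996.

[19] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," in *COLT*, 2022.

[20] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

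[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu, "Agnostic learning of monomials by halfspaces is hard," *SIAM J. Comput.*, vol. 41, 2012.
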